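# The Cost of a Boundary in Density Estimation: A Cesàro Law via Exponentiated Flat-top Kernels

Claude

*Autonomous unpublished manuscript*

Pointwise estimation of a density on $[0,1]$, bounded away from zero, is studied over an arbitrary compact, convex and symmetric smoothness class that is stable under translation and stretching. Let $R_n(x)$ be the minimax risk at $x$ for squared error divided by the density. If the class is at most analytic, we show that $R_n(0)$ has the order of $n^{-1}\sum_{m\le n}R_m(1/2)$, the average of the interior risks over all smaller sample sizes. Consequently, no such class of infinitely differentiable densities keeps its interior rate at an endpoint. If the class is rougher than analytic, the relation holds with constant one whenever the endpoint risk is of larger order than the interior risk. If the class is in addition supersmooth, as are Gevrey classes of order $s>1$, we obtain the exact asymptotic risk uniformly in $x$ and an optimal local bandwidth. The estimators depend on the class, and are built from the convolution exponential of a sum of reflected flat-top kernels.

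**Keywords:** Boundary Effect; Infinite-order Kernel; Minimax Risk; Local Bandwidth; Spectral Factorization.

**AMS Subject Classification:** 62G07; 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a smooth density $f$ on $[0,1]$ that is positive at the endpoints. At an interior point, the kernel estimator

$$\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big)$$

can exploit any amount of smoothness if $K$ is a flat-top kernel, meaning that its Fourier transform equals one near the origin (Politis and Romano 1999). At an endpoint the same estimator is inconsistent. The question is how much of the interior accuracy can be recovered there.

Classical remedies include reflection (Schuster 1985), boundary kernels (Gasser and Müller 1979), transformation (Marron and Ruppert 1994) and local polynomials (Cheng, Fan, and Marron 1997). For a fixed finite smoothness, boundary kernels and local polynomials recover the interior rate. Gao (2017) found the minimax linear estimator at an endpoint for a Hölder class of order two. Bertin and Klutchnikoff (2026) obtained Hölder rates on singular multivariate domains.

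Wang and Politis (2022) sought to bring the infinite-order property to a compact support. Their transformed flat-top series estimator has bias of order $h^r$ inside and $h^2$ at the endpoints, and they left open the choice of a local bandwidth joining the two regions. For infinitely smooth functions on the whole line, exact pointwise risks were found by Golubev and Levit (1996) and Lepski and Levit (1998). For analytic functions on an interval, Ibragimov (2001) found an extra logarithm in the uniform rate. Each of these results concerns a particular scale of classes. We know of no earlier rule that gives the cost of a boundary for a general class.

This paper proves such a rule. Write $R_m=R_m(1/2)$. For every class that satisfies Condition 2.1 and is at most analytic,

$$R_n(0)\asymp\frac1n\sum_{m=1}^nR_m .\tag{1}$$

For classes rougher than analytic, the ratio of the two sides tends to one whenever $R_n(0)/R_n\to\infty$. If such a class is also supersmooth, then $R_1,\dots,R_n$ determine the risk at every point up to a factor $1+o(1)$.

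Relation (1) has a Bayesian ancestor. For a stationary random signal in white noise, the filtering error is the average of the smoothing errors over smaller signal-to-noise ratios (Guo, Shamai, and Verdú 2005). The Gaussian case goes back to the formula of Yovits and Jackson (1955). We borrow spectral factorization from that theory. Its identities do not imply (1), because our classes need not be ellipsoids and the least favourable priors for a point value need not be stationary.

Section 2 introduces the classes and treats the interior. Section 3 constructs the kernels. Section 4 gives the boundary law, Section 5 the local bandwidth, and Section 6 examples. Section 7 concludes, and the Appendix contains the proofs.

## 2. Background on Smoothness Classes and Flat-top Estimators

### 2.1. Smoothness Classes

**CONDITION 2.1** The nonempty set $\mathcal H$ of real functions on $\mathbb R$ has the following properties.

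(i) It is convex, uniformly bounded, equicontinuous and closed under pointwise limits, and $\mathcal H=-\mathcal H$.

(ii) For some $\kappa\ge0$, we have $b^\kappa u(a+b\,\cdot)\in\mathcal H$ whenever $u\in\mathcal H$, $a\in\mathbb R$ and $0<b\le1$.

This condition is assumed throughout. It covers Hölder balls, Sobolev balls of continuous functions, and the classes $\{\|u^{(k)}\|_\infty\le M_k\text{ for all }k\}$. It also covers the classes of the flat-top literature, defined by integrability of the Fourier transform against an increasing unbounded weight, after closure.

Fix $c_0\in(0,1)$. Let $\mathcal F$ consist of the densities $f\ge c_0$ on $[0,1]$ of the form $f=\text{constant}+u$ with $u\in\mathcal H$. Define

$$R_n(x)=\inf_{\tilde f}\sup_{f\in\mathcal F}\frac{\mathrm E\{\tilde f-f(x)\}^2}{f(x)},\qquad R_n=R_n(1/2),\qquad V_n=nR_n,\qquad B_n=\sum_{m=1}^nR_m ,$$

where the infimum is over all estimators. Dividing by $f(x)$ does not affect rates. We take $0\le x\le1/2$; the other half follows by reflecting $\mathcal H$.

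Let $\mathbb B_\sigma$ be the space of bounded continuous real functions with spectrum in $[-\sigma,\sigma]$. Using uniform distance, put

$$\mathcal E(\sigma)=\sup_{u\in\mathcal H}\operatorname{dist}(u,\mathbb B_\sigma),\qquad \sigma_j=\inf\{\sigma\ge1:\mathcal E(\sigma)<e^{-j}\},\quad j\ge0 .$$

The $\sigma_j$ are nondecreasing, and they are finite by equicontinuity.

**DEFINITION 2.2** The class is

- (S1) *at most analytic* if $\liminf\sigma_j/j>0$;
- (S2) *rougher than analytic* if $\sigma_j/j\to\infty$;
- (S3) *supersmooth and rougher than analytic* if (S2) holds and $\sigma_{j+1}/\sigma_j\to1$.

Each condition implies the previous one, and (S1) is assumed from now on. Neither (S1) nor (S2) requires regular growth of $\sigma_j$.

### 2.2. Review of Flat-top Kernels and Risk Bounds

Integrable functions are identified with measures. For a finite measure $\mu$, let $\|\mu\|$ be its total variation, $\check\mu$ its reflection about zero, and $\hat\mu(\xi)=\int e^{-i\xi y}\mu(dy)$. The unit mass at zero is $\delta$.

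Fix a small $\eta>0$ and put $\rho=1-\eta$. Let $\lambda$ be smooth, even and nonincreasing on $[0,\infty)$, with $1_{[-\rho,\rho]}\le\lambda\le1_{[-1,1]}$. The flat-top kernel $\Lambda_s$ with bandwidth $1/s$ is defined by $\hat\Lambda_s(\xi)=\lambda(\xi/s)$. It reproduces $\mathbb B_\sigma$ when $\sigma<\rho s$, and $\|\Lambda_s\|_2^2\le s/\pi$.

Constants hidden in $O(\eta)$ depend only on $\kappa$. Constants $c,C$ may depend on $\mathcal H,c_0,\eta$. An integer $A$ is chosen afterwards, so large that $Ce^{-A}\le\eta$ for the finitely many $C$ for which this is needed. Constants $C_A$ may also depend on $A$. All risk bounds hold for sufficiently large $n$, uniformly in $x$.

Choose $\epsilon\le1/2$ such that members of $\mathcal H$ vary by at most $\eta c_0$ over distance $\epsilon$. Our estimators have the form

$$\tilde f(x)=\frac1n\sum_{i=1}^n(Kw)(X_i-x),\qquad w(y)=\Big\{\frac{\sin(ey/\epsilon)}{ey/\epsilon}\Big\}^{\lceil\log n\rceil+1}.\tag{2}$$

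Here $w\in\mathbb B_{\tau-1}$ for some $\tau\le C\log n$. Put $s_j=\sigma_j+\tau$. Let $\mathcal G$ consist of the continuous $F$ with $\|F\|_\infty\le1+2\sup_{\mathcal H}\|u\|_\infty$ and $\operatorname{dist}(F,\mathbb B_{s_j})<e^{-j}$ for all $j$. Define

$$\operatorname{bias}(\mu)=\sup_{F\in\mathcal G}\Big|\int F\,d\mu\Big|,\qquad \|v\|_{\mathcal H}=\inf\{t>0:v\in t\mathcal H\},\qquad\|v\|_+^2=\int_0^\infty v^2 .$$

By translation invariance, convolution with a real measure $\mu'$ multiplies each of the first two quantities by at most $\|\mu'\|$. Also $\operatorname{bias}(\delta-\Lambda_s)\le Ce^{-j}$ when $\rho s>s_j$.

The next lemma is the usual reduction to linear estimators and one-dimensional subfamilies; compare Donoho and Liu (1991).

**LEMMA 2.3** (a) *Let $K\in L^1\cap L^2$ be real. If $K$ vanishes on $(-\infty,-x)$, or if $x=1/2$, then estimator (2) gives*

$$nR_n(x)\le(1+2\eta)\|K\|_2^2+Cn\operatorname{bias}(\delta-K)^2 .$$

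(b) *If $\|v\|_{\mathcal H}<\infty$ and $v(x)>\|v\|_+$, then*

$$nR_n(x)\ge\frac{\rho\,\{v(x)-\|v\|_+\}^2}{\|v\|_+^2+\pi^2\|v\|_{\mathcal H}^2/n}.$$

*In particular, if $N\ge\eta^{-2}$, $v(x)\ge(1-O(\eta))N$ and $\|v\|_+^2\le(1+O(\eta))N$, then*

$$nR_n(x)\ge(1-O(\eta))N-\pi^2\|v\|_{\mathcal H}^2/n.\tag{3}$$

### 2.3. The Interior Risk

Knowing $\sigma_j$ only tells us that $\mathcal H$ contains some poorly approximable function. Stability under stretching turns that one function into every function we need. This is a local form of the minimality principle for spaces invariant under a group (Feichtinger and Gröchenig 1989).

**LEMMA 2.4** *Suppose $\sigma_j>1$ and $\sigma_{j+A}\le2\sigma_j$, and put $s=\rho^2\sigma_j$. Let $v$ be real, with $\hat v$ continuously differentiable, supported in $[-s,s]$, and satisfying*

$$|\hat v(\xi)|+|\xi\hat v'(\xi)|\le D|\xi/s|^\kappa .$$

*Then $\|v\|_{\mathcal H}\le CDse^j$.*

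Put $m_j=\sigma_je^{2j}$, and define $L=L(n)$ by $m_L\le n<m_{L+1}$. Set

$$U_n=ne^{-2L},\qquad\Sigma_n=\frac2\pi\sum_{j\le L}\sigma_j ,$$

so that $\sigma_L\le U_n<e^2\sigma_{L+1}$. Call $j\ge A$ *regular* if $\sigma_{j-A}>1$ and $\rho\sigma_{j+A}\le\sigma_{j-A}$. All other indices are *irregular*.

**THEOREM 2.5** *Under (S1), $V_n\asymp U_n$ and $nR_n(x)\ge cV_n$. Under (S2), if $L$ is regular, then*

$$V_n\le(1+O(\eta))\sigma_L/\pi,\qquad nR_n(x)\ge(1-O(\eta))\sigma_L/\pi .$$

*The upper bounds are attained by (2) with a flat-top kernel.*

**LEMMA 2.6** *Under (S1), $B_n\asymp\Sigma_n+V_n$, and the irregular indices contribute at most $C_AV_n$ to $\Sigma_n$. Under (S2), $|B_n-\Sigma_n|\le O(\eta)\Sigma_n+C_AV_n$.*

## 3. Exponentiated Flat-top Kernel Estimator

At zero, the reflection method uses the kernel $2\Lambda_t1_{[0,\infty)}$. We add such kernels over many bandwidths and exponentiate.

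**DEFINITION 3.1** A *design* consists of a weight $\gamma\in\{1-\eta,1+\eta\}$ and finitely many nondecreasing frequencies $t_j>0$. Put

$$p=2\gamma\sum_j\Lambda_{t_j}1_{[0,\infty)},\qquad k=p-\frac{p*p}{2!}+\frac{p*p*p}{3!}-\cdots,\qquad E=\delta-k,$$

$$\phi(\xi)=\gamma\sum_j\lambda(\xi/t_j),\qquad T=\max_jt_j,\qquad\beta=p(0)=\frac1\pi\int\phi .$$

We call $k$ the exponentiated flat-top kernel.

We have $\hat E=e^{-\hat p}$, $|\hat E|=e^{-\phi}\le1$ and $T\le2\beta$. Both $E$ and its convolution inverse $E^{-1}$ are finite measures on $[0,\infty)$. The least favourable directions come from

$$W=\check E^{-1}-E,\qquad\hat W=\hat E\,(e^{2\phi}-1).\tag{4}$$

Thus $W$ is a Schwartz function with spectrum in $[-T,T]$, and $W=k$ on $[0,\infty)$.

For a general point $x$, put

$$E_x=\delta-k1_{[0,x]},\qquad P_x=\delta-E*\check E_x,\qquad N_x=\beta-\int_0^xk^2 .$$

These are analogues of the smoothing formulas of Kailath and Frost (1968). With Bessel functions $J_0,J_1$, let

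$$\Psi(t)=J_0(2\sqrt t)^2+J_1(2\sqrt t)^2 .$$

Up to scaling, this is the diagonal of the Bessel kernel (Tracy and Widom 1994). It is positive and satisfies $\Psi(0)=1$, $\Psi'(t)=-J_1(2\sqrt t)^2/t$, and $\Psi(t)\sim1/(\pi\sqrt t)$ as $t\to\infty$.

**LEMMA 3.2** *The function $P_x$ vanishes on $(-\infty,-x)$ and equals $W*\check E_x$ on $(-x,\infty)$. Moreover,*

$$\|P_x\|_2^2\le(W*\check E_x)(0)=N_x,\qquad\|E_x\|\le1+\sqrt{\beta x}.$$

*As $T/\beta\to0$, $N_x/\beta-\Psi(\beta x)\to0$ uniformly for bounded $\beta x$.*

We use two designs at a given level $\ell$:

- the *upper design* has $\gamma=1+\eta$ and $t_j=s_j/\rho^3$ for $0\le j\le\ell$;
- the *lower design* has $\gamma=1-\eta$ and $t_j=\rho^2\sigma_j$ for the regular $j\le\ell$.

Statements about the lower design assume it is nonempty.

We also need a filter that suppresses low frequencies. For $S>0$ and $r=\lceil\kappa\rceil+2$, let

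$$Q=(\delta-Se^{-Sy}1_{y\ge0})^{*r}=\delta-q .$$

Then $\hat Q=\{i\xi/(S+i\xi)\}^r$, $\|Q\|\le2^r$ and $\|q\|_2\le2^r\sqrt S$.

**LEMMA 3.3** (a) *For the upper design, $\operatorname{bias}(E*Q)\le C(1+\beta/S)e^{-\ell}$.*

(b) *For the lower design with $S\ge\eta^2T$, $\|W*\check Q\|_{\mathcal H}\le C(\beta/S)Te^\ell$.*

Very close to the endpoint we use the kernel $K=q+P_x*Q$.

**LEMMA 3.4** (a) *For the upper design, $nR_n(x)\le C(\beta+ne^{-2\ell})$. If $N_x>0$, then also*

$$nR_n(x)\le(1+O(\eta))N_x+C(1+\beta x)(\beta/N_x)^2ne^{-2\ell}.$$

(b) *For the lower design, if $N_x\ge\max(T,\eta^{-2})$, then*

$$nR_n(x)\ge(1-O(\eta))N_x-C(1+\beta x)(\beta/N_x)^2T^2e^{2\ell}/n .$$

Farther from the endpoint, the relevant quantity is the distance by which $E$ shifts a wave packet of frequency $\xi$:

$$d(\xi)=\frac1\pi\int\frac{\phi(t)}{(\xi-t)^2}\,dt,\qquad|\xi|>T .$$

This function is even and decreases in $|\xi|$. By Jensen's inequality and the support of $\phi$,

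$$\beta/\xi^2\le d(\xi)\le\beta/(|\xi|-T)^2.\tag{5}$$

**LEMMA 3.5** *There is $Z=Z(\eta)$ such that the following hold whenever $\omega\ge T/\rho^2$ and $\omega x\ge Z$.*

(a) *For the upper design, if $d(\omega)\le\rho x$, then*

$$nR_n(x)\le(1+O(\eta))\omega/\pi+Cne^{-2\ell}.$$

*The bound is attained with a kernel satisfying $\|K-\Lambda_{\omega/\rho}\|_2=O(\eta)\sqrt\omega$.*

(b) *For the lower design, if $d(\omega)\ge x/\rho$, then*

$$nR_n(x)\ge(1-O(\eta))\omega/\pi-CT^2e^{2\ell}/n .$$

## 4. Minimax Risk up to the Boundary

The designs and the numbers $\sigma_j$ can now be eliminated from the bounds in favour of the interior risks.

**THEOREM 4.1** *Assume Condition 2.1 and (S1). Uniformly in $0\le x\le1/2$,*

$$nR_n(x)\asymp V_n+\frac{B_n}{\sqrt{1+B_nx}} .$$

*In particular, (1) holds.*

**THEOREM 4.2** *Assume Condition 2.1 and (S2). For every $\varepsilon>0$ there is $C_\varepsilon$, depending also on $\mathcal H$ and $c_0$, such that for all large $n$ and all $0\le x\le1/2$,*

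$$\big|nR_n(x)-B_n\Psi(B_nx)\big|\le\varepsilon B_n\Psi(B_nx)+C_\varepsilon V_n .$$

*In particular, along any sequence of sample sizes on which $R_n(0)/R_n\to\infty$,*

$$R_n(0)\sim\frac1n\sum_{m=1}^nR_m .$$

**COROLLARY 4.3** *Assume Condition 2.1 and (S1). The interior rate is attainable at the endpoint if and only if $\sum_{m\le n}R_m=O(nR_n)$. If $\sup_{\mathcal H}\|u^{(i)}\|_\infty<\infty$ for every $i$, then $\limsup R_n(0)/R_n=\infty$.*

The corollary concerns all estimators. For these infinitely smooth classes, no transformation or other correction can carry the flat-top rate to the endpoint.

## 5. Selection of the Local Bandwidth

For $x>0$, let $\omega_n(x)$ be the unique solution $\omega>\pi\max_{m\le n}V_m$ of

$$D_n(\omega):=\sum_{m=1}^n\frac{R_m}{\omega^2-\pi^2m^2R_m^2}=x.\tag{6}$$

**THEOREM 5.1** *Assume Condition 2.1 and (S3). Then $V_n\sim\sigma_L/\pi$, $V_n=o(B_n)$ and $nR_n(0)\sim B_n$. Uniformly in $0<x\le1/2$,*

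$$nR_n(x)\sim\omega_n(x)\sqrt{B_nx}\,\Psi(B_nx).$$

*In particular, $nR_n(x)\sim\omega_n(x)/\pi$ whenever $B_nx\to\infty$.*

**REMARK 5.2** When $B_nx\to\infty$, the proof gives an estimator whose risk is within a factor $1+O(\eta)$ of minimax. Its kernel is a flat-top kernel with bandwidth $(1+O(\eta))/\omega_n(x)$, plus a correction of relative $L^2$ size $O(\eta)$ that cancels the part to the left of the support. For classes satisfying (S3), $h(x)=1/\omega_n(x)$ is thus a local bandwidth of the kind asked for in Remark 6.1 of Wang and Politis (2022).

## 6. Examples

**Finite smoothness.** A Hölder ball of order $\alpha$ has $\sigma_j\asymp e^{j/\alpha}$. Hence $B_n\asymp V_n\asymp n^{1/(2\alpha+1)}$, and Theorem 4.1 recovers the classical fact that the rate is the same at all points.

The remaining examples are classes $\{\|u^{(k)}\|_\infty\le M_k\text{ for all }k\ge0\}$. For these,

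$$\tfrac12\inf_kM_k\,\sigma'^{-k}\le\mathcal E(\sigma)\le\tfrac\pi2\inf_kM_k\,\sigma^{-k}\qquad(\sigma'>\sigma).$$

The upper bound is the Favard–Akhiezer–Krein inequality (Akhiezer 1956). The lower bound follows by taking a multiple of $\cos\sigma'y$ and averaging the approximation error against $\cos\sigma'y$. For $M_k=a^k(k!)^s$ this gives $\sigma_j\sim a(j/s)^s$.

**Analytic classes, $s=1$.** Theorem 4.1 gives

$$R_n(x)\asymp\frac{\log n}{n}\min(\log n,\,x^{-1/2}),$$

in agreement with Ibragimov's uniform rate.

**Gevrey classes, $s>1$.** Here $L\sim\frac12\log n$, and Theorem 5.1 gives

$$R_n\sim\frac a{\pi n}\Big(\frac{\log n}{2s}\Big)^s,\qquad\frac{R_n(0)}{R_n}\sim\frac{\log n}{s+1}.$$

At $x=z\log n/(\pi^2V_n)$ with $z>0$ fixed, (6) is asymptotically a Riemann sum. It follows that $R_n(x)/R_n\to\theta$, where $\theta>1$ solves

$$\int_0^1\frac{t^s\,dt}{\theta^2-t^{2s}}=z .$$

The boundary region is therefore of order $\log n$ interior bandwidths wide.

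**An intermediate class.** For $M_k=e^{k^2}$ we get $\sigma_j\sim e^{2\sqrt j}$, and hence $R_n(0)/R_n\sim\sqrt{2\log n}$.

## 7. Conclusion

For classes that satisfy Condition 2.1 and are at most analytic, the order of the risk at every point is determined by the interior risks at smaller sample sizes. Under (S3) these determine the exact constant as well.

Several cases remain open. When $B_n\asymp V_n$, the remainder in Theorem 4.2 is as large as the main term, so only the order is identified. Analytic classes are covered only in order, and smoother classes are not covered. The estimators use knowledge of $\mathcal H$, and we have not treated adaptation or multivariate supports.

## Appendix: Proofs

We use three elementary facts. First, $\mathcal H$ is compact and convex in the topology of locally uniform convergence, so it contains averages of its members. Hence, for a real measure $\nu$ on $\mathbb R\times(0,1]$,

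$$\Big\|\int u(a+b\,\cdot)\,d\nu(a,b)\Big\|_{\mathcal H}\le\|u\|_{\mathcal H}\int b^{-\kappa}\,d|\nu|.\tag{A1}$$

Second, if $\chi\in C^1(\mathbb R)$ has the same limit $\chi_\infty$ at $\pm\infty$, then

$$|\chi'(\xi)|\le\frac{DS}{S^2+\xi^2}\quad\Longrightarrow\quad\chi=\hat\mu\ \text{ with }\ \|\mu\|\le|\chi_\infty|+CD.\tag{A2}$$

Indeed, after rescaling to $S=1$, both $\chi-\chi_\infty$ and $\chi'$ have $L^2$ norm at most $CD$. Plancherel's theorem and the Cauchy–Schwarz inequality give the claim.

Third, $\tau\le C\log n=C(2L+\log U_n)$. Under (S1) we have $L\le C\sigma_L$ and $L^2\le C\Sigma_n$, so

$$\tau\le CU_n,\qquad(L+A+1)\tau\le C(\Sigma_n+U_n).\tag{A3}$$

Under (S2), both constants in (A3) can be replaced by $o(1)$.

### Proof of Lemma 2.3

(a) Extend $f$ to $\mathbb R$ as a constant plus $u$. Then $F=w\,f(x+\cdot)$ belongs to $\mathcal G$, $F(0)=f(x)$, and $\mathrm E\tilde f(x)=\int_{-x}^{1-x}KF$.

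We have $|w|\le1$, and $|w(y)|\le\epsilon/(n|y|)$ for $|y|\ge\epsilon$. Extending the integral to $\mathbb R$ only adds points with $|y|\ge1/2$, and so changes it by at most $C\|K\|_2/n$. The bias is therefore at most $\operatorname{bias}(\delta-K)+C\|K\|_2/n$.

For large $n$, $w(y)^2f(x+y)\le(1+\eta)f(x)$ for all $y$. Hence the variance is at most $(1+\eta)f(x)\|K\|_2^2/n$.

(b) Consider

$$f_\theta=1+\theta\Big(v-\int_0^1v\Big),\qquad|\theta|\le\theta_0=\min\big(\|v\|_{\mathcal H}^{-1},\,n^{-1/4}\|v\|_+^{-1}\big).$$

The functions $\theta v$ lie in $\mathcal H$ and have $L^2[0,1]$ norm at most $n^{-1/4}$. By equicontinuity, $f_\theta\to1$ uniformly on $[0,1]$, uniformly in $v$ and $\theta$. So $f_\theta\in\mathcal F$, and the Fisher information of one observation is at most $(1+o(1))\|v\|_+^2$.

The squared-cosine prior on $[-\theta_0,\theta_0]$ has information

$$\pi^2/\theta_0^2\le\pi^2\|v\|_{\mathcal H}^2+\pi^2\sqrt n\,\|v\|_+^2 .$$

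The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error below by $(\partial_\theta f_\theta(x))^2$ divided by the sum of the prior information and the mean sample information. Since $\partial_\theta f_\theta(x)\ge v(x)-\|v\|_+$, the first claim follows. For (3), use $N^2/(N+t)\ge N-t$. ∎

### Proof of Lemma 2.4

Since $\mathcal E(\rho\sigma_j)\ge e^{-j}$, some $u\in\mathcal H$ has $\|u-\Lambda_{\rho\sigma_j}*u\|_\infty>e^{-j}/2$. Since $\sigma_{j+A}\le2\sigma_j$,

$$\|u-\Lambda_{4\sigma_j}*u\|_\infty\le Ce^{-j-A}\le e^{-j}/4 .$$

After translating $u$, we may assume $|\int u\,(\Lambda_{4\sigma_j}-\Lambda_{\rho\sigma_j})|\ge e^{-j}/4$.

Let $\psi=(\hat\Lambda_{4\sigma_j}-\hat\Lambda_{\rho\sigma_j})1_{(0,\infty)}$. It is smooth and supported in $[s,4\sigma_j]$. Define

$$\alpha(u)=\frac1{2\pi}\int u(a)\int\psi(\omega)e^{-i\omega a}\,d\omega\,da,\qquad\Gamma(a,b)=\frac1{4\pi^2}\int\omega\psi(\omega)\hat v(b\omega)e^{-i\omega a}\,d\omega .$$

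The integral in the preceding paragraph equals $2\operatorname{Re}\alpha(u)$, so $|\alpha(u)|\ge e^{-j}/8$. By (A2) with $S=s$, $\|\Gamma(\cdot,b)\|_1\le CDsb^\kappa$.

Put $v_+(y)=(2\pi)^{-1}\int_0^s\hat v(\xi)e^{i\xi y}d\xi$. We claim that

$$\int_0^1\!\!\int u(a+by)\,\Gamma(a,b)\,da\,db=\alpha(u)\,v_+(y).$$

For $u(y)=e^{i\omega y}$, both sides equal $\psi(\omega)v_+(y)$, by the substitution $\xi=b\omega$ and because $\omega\ge s$ on the support of $\psi$. The identity extends to Schwartz functions by Fourier inversion, and to bounded continuous functions by dominated convergence.

Since $v=2\operatorname{Re}v_+$, apply (A1) to the measure with density $2\operatorname{Re}\{\Gamma/\alpha(u)\}$. ∎

### Proof of Theorem 2.5

Lemma 2.3(a) with $K=\Lambda_{2s_L}$, together with (A3), gives $V_n\le CU_n$.

For the lower bound, let $\sigma=U_n/e^2<\sigma_{L+1}$ and $M=\sup_{\mathcal H}\|u-\Lambda_\sigma*u\|_\infty$. Then $M\ge e^{-L-1}$. Choose $u\in\mathcal H$ such that $u_1=u-\Lambda_\sigma*u$ has $u_1(0)\ge M/2$. As $u_1*\Lambda_{\sigma/2}=0$, every bounded interval $I$ satisfies

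$$\Big|\int_Iu_1\Big|\le M\|1_I-1_I*\Lambda_{\sigma/2}\|_1\le2M\int|y\Lambda_{\sigma/2}(y)|\,dy\le CM/\sigma .$$

Hence $g(y)=2u_1(0)^{-1}\int_{1/2}^1u_1(by)\,db$ satisfies $g(0)=1$ and $|g(y)|\le C\min(1,|\sigma y|^{-1})$. So $\|g\|_2^2\le C/U_n$, and (A1) gives $\|g\|_{\mathcal H}\le Ce^L$. Lemma 2.3(b) with $v=g(\cdot-x)$ yields $nR_n(x)\ge cU_n$.

Now assume (S2) and let $L$ be regular. Then $U_n\le C\sigma_L$ and $\tau=o(\sigma_L)$. The kernel $\Lambda_s$ with $s=s_{L+A}/\rho^2$ gives

$$V_n\le(1+O(\eta))\sigma_L/\pi+Ce^{-2A}U_n .$$

For the lower bound take $s=\rho^2\sigma_{L-A}$, $v=(\Lambda_s-\Lambda_{\eta s})(\cdot-x)$ and $N=\sigma_L/\pi$ in (3). Lemma 2.4 with $j=L-A$ gives

$$\|v\|_{\mathcal H}^2/n\le Ce^{-2A}\sigma_L^2/U_n\le Ce^{-2A}\sigma_L .$$

Both remainders are $O(\eta)\sigma_L$ by the choice of $A$. ∎

### Proof of Lemma 2.6

Call the integers in $[m_j,m_{j+1})$ block $j$. There are between $m_{j+1}/2$ and $m_{j+1}$ of them. For large $j$, Theorem 2.5 gives $R_m\asymp e^{-2j}$ on the block, so its sum is of order $\sigma_{j+1}$. The final incomplete block contributes at most $CU_n$, and the terms with $n/2\le m\le n$ contribute at least $cU_n$. Thus $B_n\asymp\Sigma_n+V_n$.

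Apart from finitely many, irregular indices satisfy $\sigma_{j-A}<\rho\sigma_{j+A}$. If $j_1<j_2<j_3$ are such indices and are congruent modulo $2A$, then

$$\sigma_{j_1+1}\le\sigma_{j_2-A}<\rho\sigma_{j_2+A}\le\rho\sigma_{j_3+1}.$$

Summing geometric series gives

$$\sum_{j<L,\ j\text{ irregular}}\sigma_{j+1}\le C_A\sigma_L\le C_AV_n .$$

So irregular indices contribute at most $C_AV_n$ to both $\Sigma_n$ and $B_n$.

Under (S2), a large regular block has $\sum1/m=2+O(\eta)$ and $mR_m=(1+O(\eta))\sigma_j/\pi$. Its sum is $(1+O(\eta))2\sigma_j/\pi$, which proves the last claim. ∎

### Proof of Lemma 3.2

The support statement is immediate. We have $E^{-1}*E_x=\delta+E^{-1}*(k1_{(x,\infty)})$, and the second term is supported in $[x,\infty)$. Reflecting and using (4) gives $W*\check E_x=P_x$ on $(-x,\infty)$. Since $W=k$ on $[0,\infty)$ and $k(0)=\beta$, we get $(W*\check E_x)(0)=N_x$.

On $L^2(0,\infty)$ define $\mathsf Tg(y)=\int g(y+z)E(dz)$. This is a contraction because $|\hat E|\le1$. Hence $\mathsf P=I-\mathsf T^*\mathsf T$ satisfies $0\le\mathsf P\le I$, and so

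$$\|\mathsf Pg\|_2^2\le\langle\mathsf Pg,g\rangle .$$

Since $\mathsf T^*g(x)=\int g(x-z)E_x(dz)$, the operator $\mathsf P$ has kernel $\mathsf p(x,y)=(W*\check E_x)(y-x)$. This kernel is symmetric and continuous on $[0,\infty)^2$, and $x\mapsto\mathsf p(x,\cdot)$ is continuous into $L^2$. Letting $g$ approach a point mass at $x$ gives $\|P_x\|_2^2\le N_x$. In particular $\int_0^xk^2\le\beta$, and the Cauchy–Schwarz inequality bounds $\|E_x\|$.

For $y\ge0$ we have $p(y)=\pi^{-1}\int\phi(t)\cos(ty)\,dt$. Thus $p_1(y)=p(y/\beta)/\beta$ satisfies $|p_1|\le1$ and $|p_1(y)-1|\le yT/\beta$. As $T/\beta\to0$, uniformly for bounded $y$,

$$\frac{k(y/\beta)}\beta=\sum_{l\ge1}\frac{(-1)^{l-1}p_1^{*l}(y)}{l!}\longrightarrow\sum_{l\ge1}\frac{(-y)^{l-1}}{l!\,(l-1)!}=\frac{J_1(2\sqrt y)}{\sqrt y}.$$

The square of the limit is $-\Psi'(y)$. Integrating proves the last claim. ∎

### Proof of Lemma 3.3

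The second distributional derivative of $y\Lambda_1(y)1_{y\ge0}$ is a finite measure. Scaling and summing therefore give $|\hat p'(\xi)|\le C\beta/\xi^2$. The same bound holds for the derivative of any partial sum of $\phi$. Also $|\hat Q'|\le r|\hat Q|\min(1/|\xi|,S/\xi^2)$.

(a) Since $|\hat Q|\le\xi^2/(S^2+\xi^2)$,

$$|(\hat E\hat Q)'|\le Ce^{-\phi}\,\frac{\beta+S}{S^2+\xi^2}.$$

On $[-\rho t_j,\rho t_j]$ we have $\phi\ge\gamma(\ell-j)$ and $|\hat\Lambda_{\rho t_j}'|\le C\beta/\xi^2$. By (A2),

$$\|E*Q\|\le C(1+\beta/S),\qquad\|E*Q*\Lambda_{\rho t_j}\|\le C(1+\beta/S)e^{-\gamma(\ell-j)}.$$

Taking differences of successive approximants, write $F\in\mathcal G$ as $\sum_{j\le\ell}F_j+F_*$. Here $F_j\in\mathbb B_{s_j}$, $\|F_j\|_\infty\le Ce^{-j}$ and $\|F_*\|_\infty\le e^{-\ell}$. The kernel $\Lambda_{\rho t_j}$ reproduces $F_j$. Hence

$$\operatorname{bias}(E*Q)\le C(1+\beta/S)\Big\{e^{-\ell}+\sum_{j\le\ell}e^{-j-\gamma(\ell-j)}\Big\},$$

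and the claim follows because $\gamma>1$.

(b) With indices restricted to the design, put $\phi_j=\gamma\sum_{i>j}\lambda(\cdot/t_i)$. By telescoping in (4), the Fourier transform of $W*\check Q$ is $\sum_ja_j$, where

$$a_j=\overline{\hat Q}\,\hat E\,e^{2\phi_j}\big(e^{2\gamma\lambda(\cdot/t_j)}-1\big).$$

Each $a_j$ is the transform of a real function and is supported in $[-t_j,t_j]$. Moreover $|\hat E|e^{2\phi_j}\le e^{\phi_j}\le e^{\gamma(\ell-j)}$. Using $t_j\le2\beta$ and $t_j\le S/\eta^2$, we obtain on this support

$$|a_j|+|\xi a_j'|\le Ce^{\gamma(\ell-j)}\frac\beta{|\xi|}\Big|\frac\xi S\Big|^r\le Ce^{\gamma(\ell-j)}\frac\beta S\Big|\frac\xi{t_j}\Big|^\kappa .$$

Lemma 2.4 gives $\|W*\check Q\|_{\mathcal H}\le C(\beta/S)T\sum_{j\le\ell}e^{j+\gamma(\ell-j)}$. The claim follows because $\gamma<1$. ∎

### Proof of Lemma 3.4

(a) Take $K=\delta-E*\check E_x*Q=q+P_x*Q$. It vanishes on $(-\infty,-x)$. Lemmas 3.2 and 3.3 give

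$$\|K\|_2\le2^r\sqrt S+\sqrt{N_x},\qquad\operatorname{bias}(\delta-K)\le C(1+\sqrt{\beta x})(1+\beta/S)e^{-\ell}.$$

For the second bound, apply Lemma 2.3(a) with $S=\eta^2N_x$. For the first, use the kernel with $x=0$ and $S=\beta$, which is admissible at every point.

(b) We first record a consequence of (3). Suppose $N\ge\eta^{-2}$, $S\le\pi\eta^2N$, and a real continuous function $v_1$ satisfies

$$v_1(0)\ge(1-O(\eta))N,\qquad\int_{-x}^\infty v_1^2\le(1+O(\eta))N.\tag{A4}$$

On $[-x,\infty)$, the function $v_1*\check Q$ depends only on the values of $v_1$ there. Since $|\hat Q|\le1$, its $L^2$ norm on that half-line is at most that of $v_1$. Its value at zero differs from $v_1(0)$ by at most $\|q\|_2\|v_1\|_+=O(\eta)N$. Applying (3) to $(v_1*\check Q)(\cdot-x)$ gives

$$nR_n(x)\ge(1-O(\eta))N-\pi^2\|v_1*\check Q\|_{\mathcal H}^2/n.\tag{A5}$$

Now take $v_1=W*\check E_x$, $N=N_x$ and $S=\eta^2N_x$. Lemma 3.2 gives (A4). Finally, $\|v_1*\check Q\|_{\mathcal H}\le\|E_x\|\,\|W*\check Q\|_{\mathcal H}$, which Lemmas 3.2 and 3.3(b) bound as required. ∎

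### Proof of Lemma 3.5

Take $S=\eta^2\omega$. For $|\xi|>T$,

$$\hat p(\xi)=\frac1{\pi i}\int\frac{\phi(t)}{\xi-t}\,dt .$$

This is purely imaginary, and $\hat p'=id$. For $|\xi|\ge T/\rho$ and $l\le3$, differentiation under the integral gives $|d^{(l)}(\xi)|\le Cd(\xi)|\xi|^{-l}$.

Let $\chi$ be smooth with compact support in $\{|\xi|\ge T/\rho\}$, and let $|\chi^{(l)}|\le C|\xi|^{-l}$ for $l\le3$. Suppose that on its support

$$|y+d(\xi)|\ge\tfrac\eta2\{|y|+d(\xi)\}.\tag{A6}$$

Three integrations by parts then give

$$\Big|\int\chi(\xi)e^{\hat p(\xi)+iy\xi}\,d\xi\Big|\le C\int_{\operatorname{supp}\chi}\frac{d\xi}{|\xi|^3\{|y|+d(\xi)\}^3}.\tag{A7}$$

(a) Write $E^{-1}*(\delta-\Lambda_{\omega/\rho})=\delta+g$. The transform of this measure vanishes for $|\xi|\le\omega$. Condition (A6) holds for $y\le-x$ and $|\xi|\ge\omega$, since $d(\xi)\le\rho x$. Apply (A7) with $\chi=(1-\hat\Lambda_{\omega/\rho})\hat\Lambda_M$ and let $M\to\infty$. This gives $|g(y)|\le C\omega^{-2}|y|^{-3}$ for almost every $y\le-x$. Thus $g_-=g1_{(-\infty,-x)}$ satisfies

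$$\|g_-\|_1\le C(\omega x)^{-2},\qquad\|g_-\|_2^2\le C\omega(\omega x)^{-5}.$$

Define

$$K=\delta-E*Q*(\delta+g-g_-)=\Lambda_{\omega/\rho}+q*(\delta-\Lambda_{\omega/\rho})+E*Q*g_- .$$

The first expression shows that $K$ vanishes on $(-\infty,-x)$. The second shows that

$$\|K-\Lambda_{\omega/\rho}\|_2\le\|q\|_2+\|g_-\|_2=O(\eta)\sqrt\omega$$

when $Z$ is large.

By (5), $\beta/S\le C\omega x$. Since $\delta-K=Q*(\delta-\Lambda_{\omega/\rho})-E*Q*g_-$ and $\omega>s_\ell$, Lemma 3.3(a) gives

$$\operatorname{bias}(\delta-K)\le Ce^{-\ell}+C\|g_-\|_1(1+\beta/S)e^{-\ell}\le Ce^{-\ell}.$$

Lemma 2.3(a) completes this part.

(b) Put $\omega_0=\max(T/\rho,\eta\omega)$, so that $\omega_0\le\rho\omega$. Let

$$\psi=\Lambda_\omega-\Lambda_{\omega_0/\rho},\qquad g=E^{-1}*\psi,\qquad g_+=g1_{[-x,\infty)} .$$

The spectrum of $\psi$ lies in $\{\omega_0\le|\xi|\le\omega\}$, where $d(\xi)\ge d(\omega)\ge x/\rho$. Hence (A6) holds for $y\ge-x$, and (A7) gives $|g(y)|\le C\omega^{-2}\{|y|+d(\omega)\}^{-3}$ there.

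Let $D=\omega d(\omega)$. Then $D\ge Z$, and $\beta\le\omega D$ by (5). Consequently

$$\|g_+\|_1\le CD^{-2},\qquad\|E*g_+\|_2^2\le\|g_+\|_2^2\le C\omega D^{-5},$$

$$|(E*g_+)(0)|\le|g(0)|+\sqrt\beta\,\|g_+\|_2\le C\omega D^{-2}.$$

The spectra of $W$ and $g$ are disjoint, so $W*g=0$. By (4),

$$W*g_+=E*(g-g_+)-\check E^{-1}*(g-g_+).$$

The last term is supported in $(-\infty,-x]$. Therefore $W*g_+=\psi-E*g_+$ on $(-x,\infty)$.

Take $v_1=\Lambda_T-\Lambda_{\eta T}+W*g_+$. The transform of $\Lambda_T-\Lambda_{\eta T}+\psi$ takes values in $[0,1]$ and vanishes outside $[-\omega,\omega]$. It equals one on that interval except on a set of measure $O(\eta)\omega$. The bounds on $E*g_+$ thus give (A4) with $N=\omega/\pi$ when $Z$ is large. Also $N\ge\eta^{-2}$, because $\omega\ge2Z$.

Lemma 2.4, applied at the top index of the design, and Lemma 3.3(b) give

$$\|v_1*\check Q\|_{\mathcal H}\le CTe^\ell+C\|g_+\|_1(\beta/S)Te^\ell\le CTe^\ell .$$

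Now apply (A5). ∎

### Proof of Theorems 4.1 and 4.2

Use both designs at level $L$. Write $\beta_+$ and $\beta_-$ for their values of $\beta$, with $\beta_-=0$ if the lower design is empty. By (A3) and Theorem 2.5, each of $T$, $ne^{-2L}$ and $T^2e^{2L}/n$ is at most $CV_n$.

Put $\Phi(\beta)=\beta\Psi(\beta x)$. We claim that

$$(1-O(\eta))\Phi(\beta_-)-CV_n\le nR_n(x)\le(1+O(\eta))\Phi(\beta_+)+CV_n.\tag{A8}$$

Choose $Z_1\ge4Z^2$ such that $|\pi\sqrt t\,\Psi(t)-1|\le\eta$ for $t\ge Z_1$. By Lemma 3.2, there is a constant $H$ such that $\beta>HV_n$ and $\beta x\le Z_1$ imply

$$N_x=(1+O(\eta))\Phi(\beta)\ge\max(T,\eta^{-2}).$$

For each design there are three cases.

1. Suppose $\beta\le HV_n$. The lower bound is trivial, and the upper bound follows from the first bound of Lemma 3.4(a).
2. Suppose $\beta>HV_n$ and $\beta x\le Z_1$. Then $\beta/N_x\le C$, and Lemma 3.4 applies.
3. Suppose $\beta x>Z_1$. For the upper bound use Lemma 3.5(a) with $\omega=T/\rho^2+\sqrt{\beta/(\rho x)}$. For the lower bound use Lemma 3.5(b) with $\omega=\sqrt{\rho\beta/x}$, unless this is below $T/\rho^2$, in which case the bound is trivial. The conditions on $d$ follow from (5).

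This proves (A8).

Next, $\Phi'(\beta)=J_0(2\sqrt{\beta x})^2\in[0,1]$. Also $\Phi(a\beta)\le a\Phi(\beta)$ for $a\ge1$, since $\Psi$ decreases. Hence

$$\beta'\le a\beta+b\quad\Longrightarrow\quad\Phi(\beta')\le a\Phi(\beta)+b\qquad(a\ge1,\ b\ge0).\tag{A9}$$

By the definition of the designs and Lemma 2.6,

$$\beta_+\le(1+O(\eta))\{\Sigma_n+(L+1)\tau\},\qquad\Sigma_n\le(1+O(\eta))\beta_-+C_AV_n .$$

Under (S1), (A3) and Lemma 2.6 give $\beta_+\le CB_n$ and $B_n\le C\beta_-+C_AV_n$. Fix one small $\eta$. Then (A8), (A9) and $nR_n(x)\ge cV_n$ give $nR_n(x)\asymp V_n+\Phi(B_n)$. Since $\Psi(t)\asymp(1+t)^{-1/2}$ and $V_n\le CB_n$, Theorem 4.1 follows.

Under (S2), the same results give

$$\beta_+\le(1+O(\eta))B_n+C_AV_n,\qquad B_n\le(1+O(\eta))\beta_-+C_AV_n .$$

Taking $\eta$ small in terms of $\varepsilon$ in (A8) and (A9) proves the inequality of Theorem 4.2. If $R_n(0)/R_n\to\infty$, then $V_n/B_n\to0$ by Theorem 4.1, which gives its last assertion. ∎

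### Proof of Corollary 4.3

The first statement is immediate from (1). If all derivatives are uniformly bounded, then $\mathcal E(\sigma)=O(\sigma^{-i})$ for every $i$. Hence $\log\sigma_j=o(j)$ and $V_n\le C\sigma_{L+1}=n^{o(1)}$.

Suppose $B_n\le MV_n$ for some $M$ and all large $n$. Then $B_n-B_{n-1}=V_n/n\ge B_{n-1}/(Mn)$, so $B_n$ grows at least like $n^{1/M}$. This contradicts $V_n=n^{o(1)}$. ∎

### Proof of Theorem 5.1

Under (S3), all large indices are regular for any choice of $\eta$ and $A$, and $\sigma_L=o(\Sigma_n)$. Theorem 2.5 and Lemma 2.6 therefore give

$$V_n\sim\max_{m\le n}V_m\sim\sigma_L/\pi,\qquad B_n\sim\Sigma_n,\qquad V_n=o(B_n).$$

Theorem 4.2 now gives $nR_n(0)\sim B_n$. Write $\omega_*=\omega_n(x)$. From (6),

$$B_n/x\le\omega_*^2\le B_n/x+\pi^2\max_{m\le n}V_m^2 .$$

By passing to subsequences, it suffices to treat sequences $x=x_n$ for which $B_nx$ is bounded or tends to infinity. In the bounded case $\omega_*\sim\sqrt{B_n/x}$, and the claim follows from Theorem 4.2.

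Suppose $B_nx\to\infty$. Then $\omega_*x\to\infty$, and we must show $nR_n(x)\sim\omega_*/\pi$. On block $j$ we have $\pi V_m\sim\sigma_j$ and $\sum1/m\to2$. Thus, for fixed $a>1$ and uniformly in $\omega\ge a\sigma_L$,

$$D_n(\omega)\sim\frac2\pi\sum_{j\le L}\frac{\sigma_j}{\omega^2-\sigma_j^2}\asymp\frac{\Sigma_n}{\omega^2}.\tag{A10}$$

Adding or deleting boundedly many terms with $j\le L+A$ changes the sum by $o(\Sigma_n/\omega^2)$. By (A3), so does replacing every $\sigma_j$ by $s_j$.

Let $d_+$ belong to the upper design at level $L+A$, and $d_-$ to the lower design at level $L-A$. Use $1_{[-\rho,\rho]}\le\lambda\le1_{[-1,1]}$ and $\int_{-t}^t(\omega-z)^{-2}dz=2t/(\omega^2-t^2)$. For large $n$, (A10) gives

$$d_+(\omega/\rho^3)\le(1+o(1))(1+\eta)\rho^3D_n(\omega)\le\rho D_n(\omega)\qquad(\omega\ge\sigma_L/\rho),$$

$$d_-(\rho^3\omega)\ge(1+o(1))\rho^{-2}D_n(\omega)\ge D_n(\omega)/\rho\qquad(\omega\ge\sigma_L/\rho^3).$$

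For these designs, the remainder terms in Lemma 3.5 are at most $Ce^{-2A}\sigma_L=O(\eta)\omega_*$, since $\omega_*\ge(1-o(1))\sigma_L$.

For the upper bound, apply Lemma 3.5(a) at frequency $\omega_*/\rho^6$. This exceeds $T/\rho^2\sim\sigma_L/\rho^5$, and

$$d_+(\omega_*/\rho^6)\le\rho D_n(\omega_*/\rho^3)\le\rho x .$$

For the lower bound, use Theorem 2.5 if $\omega_*\le\sigma_L/\rho^3$. Otherwise apply Lemma 3.5(b) at frequency $\rho^3\omega_*$, which exceeds $\sigma_L\ge T/\rho^2$ and satisfies $d_-(\rho^3\omega_*)\ge x/\rho$.

Together these give $nR_n(x)=(1+O(\eta))\omega_*/\pi$ for large $n$. Since $\eta$ is arbitrary, the theorem follows. ∎
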